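# Instance-Tight Certificates for Policy Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy smoothing protects a reinforcement learning (RL) agent by adding Gaussian noise of variance $\sigma^2$ to its observations. Kumar, Levine and Feizi proved that an agent with clean success probability $p$ succeeds with probability at least $\Phi(\Phi^{-1}(p)-B/\sigma)$ against every adaptive adversary with total $\ell_2$-budget $B$. A worst-case environment attains this bound, but on the environment at hand it can be arbitrarily loose. We give a certificate, for the same defense and threat model, that is never smaller and is within any prescribed error of the *true* worst-case performance of *every* environment-policy pair. It uses only a simulator that can be restarted from visited histories. For fixed $B/\sigma$ and accuracy, the number of simulator calls is polynomial in the horizon and the observation dimension, and is independent of the state space. The degree of the polynomial is $(B/\sigma)^2$ up to logarithmic factors, and we prove a lower bound of the same order. We also show that restarts are necessary. The procedure comes with a near-optimal attack, so it closes the gap between certified and attainable performance from both sides.

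## 1 Introduction

A robustness certificate is a lower bound on the performance of a system under attack. In RL the attacker watches the episode unfold and can save its effort for the moments that matter. Kumar et al. (2022) showed that randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) withstands such an attacker. Their experiments left a wide gap between the certificate and the best attack they found, and they could not tell which of the two was responsible. We show that this can be decided for any given agent with polynomially many simulations.

**Problem setup.** An episode has $T$ rounds. In round $t$, the agent's observation in $\mathbb R^d$ is shifted by $\epsilon_t+\delta_t$. The adversary chooses $\epsilon_t$ from the entire history, and $\delta_t\sim\mathcal N(0,\sigma^2I)$ is fresh noise. The adversary is *admissible* if $\sum_t\|\epsilon_t\|_2^2\le B^2$ in every episode. The episode ends with a score $h\in[0,1]$, such as a success indicator or the normalized total reward. Write $X$ for a clean episode and $Y$ for an attacked one. Theorem 1 of Kumar et al. (2022) states that, for every admissible adversary,

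$$\mathbb E\,h(X)\ge p\quad\Longrightarrow\quad \mathbb E\,h(Y)\ge\Phi\big(\Phi^{-1}(p)-\mu\big),\qquad \mu=B/\sigma, \tag{1}$$

where $\Phi$ is the standard normal CDF. They state it for randomized 0/1 scores, which covers scores in $[0,1]$.

**Objective.** We want to certify the exact worst-case value

$$v=\inf\{\mathbb E\,h(Y):\text{the adversary is admissible}\}$$

to within an additive error $\xi$. No valid certificate can exceed $v$.

**Worst-case vs. instance-wise tightness.** Bound (1) is the best possible function of $p$ and $\mu$, but it attributes all the randomness of the outcome to the smoothing noise. Consider a one-step game with $\sigma=1$ that is won when
$$a(\epsilon_1+\delta_1)+\sqrt{1-a^2}\,\omega\le\Phi^{-1}(p),$$
where $\omega$ is a standard normal shock from the environment and $0<a\le 1$. Then $v=\Phi(\Phi^{-1}(p)-a\mu)$. Bound (1) understates the tolerable budget by a factor $1/a$, and it can be close to $0$ when $v$ is close to $1$.

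**Technical contributions.** Theorem 1 gives a certificate $C$ that satisfies, with high probability,

$$\max\{\Phi(\Phi^{-1}(p)-\mu),\ v-\xi\}\ \le\ C\ \le\ v .$$

It uses $(Td\,e^{\mu^2}/\xi)^{\tilde O(\mu^2/\xi^3)}$ simulator calls and needs no Markov, smoothness or mixing assumption. Theorem 2 shows that $T^{\Omega(\mu^2/\log\mu)}$ calls are necessary, already for $\xi=1/4$. At fixed accuracy, the optimal exponent of the horizon is therefore $\tilde\Theta(B^2/\sigma^2)$. Proposition 1 shows that, without restarts, no number of episodes is enough.

The main difficulty is that the budget must hold in every episode. Relaxing it to a bound on expected energy or on KL divergence changes the value. For example, if a one-step game is lost when the shift exceeds $2B$, then $v=\Phi(\mu)\to1$ as $\mu\to\infty$. An adversary that spends $3B$ with probability $1/9$ meets the relaxed constraint and brings the limit down to $8/9$. So the remaining budget must be part of the adversary's state, and we must determine when to spend it.

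We replace the budget by a number of randomly charged credits that does not depend on $T$ (Lemma 1). We then put a small random price on spending, which forces all near-optimal adversaries to spend at almost the same times (Lemmas 2 and 3). Policy iteration then contracts at a rate independent of the horizon (Lemma 4).

Our results concern the number of simulator calls. The constants are large, and the procedure searches a grid of size exponential in $d$. We do not propose it as a practical substitute for (1).

## 2 Prior Work

**Certified RL.** Wu et al. (2022) certify rewards through Lipschitz bounds and through a search over trajectories. Mu et al. (2024) use $f$-divergence relaxations and treat further norms, and Li et al. (2026) treat risk-sensitive objectives. Sun et al. (2024) improve the training of smoothed agents and the attacks on them. Zhao et al. (2027) survey the area. For a 0/1 score, no black-box certificate computed from the law of the clean score can exceed (1), by the tightness example of Kumar et al. We know of no earlier certificate that approaches $v$ on every instance with polynomially many calls.

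**Adaptive composition.** Inequality (1) also appears as fully adaptive composition for Gaussian differential privacy (Smith & Thakurta, 2022; Koskela et al., 2023). Tran et al. (2026) and Regehr et al. (2026) determine when such statements extend to other mechanisms, and the latter describe the worst case by a Bellman equation. These results take the worst case over the score $h$, which we keep fixed.

**Classifier-specific certificates.** In the static setting, Mohapatra et al. (2020) improve smoothing certificates using derivatives. Ettedgui et al. (2022) approach the exact certificate using a number of auxiliary noise distributions exponential in the dimension. Their goal is the closest to ours, but their adversary picks a single vector, while ours picks a function of the history.

**Planning from a simulator.** An optimal observation attack solves a Markov decision process (Zhang et al., 2021). Sparse sampling (Kearns et al., 2002) solves such problems on arbitrary state spaces at a cost exponential in the horizon. Entropy regularization improves the dependence on accuracy at a fixed discount factor (Grill et al., 2019). Nested simulation of horizon-independent depth was developed for optimal stopping by Goldberg & Chen (2018) and for packing by Cetin et al. (2025). In those problems the decisions do not alter the law of the observed process, as they do here.

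We borrow several general ideas. These are randomizing a deterministic deadline (Carr, 1998), stabilizing a minimizer by exponential perturbations (Kalai & Vempala, 2005), policy iteration by rollouts (Bertsekas & Tsitsiklis, 1996), and heavy paths in trees (Sleator & Tarjan, 1983).

## 3 Preliminaries and Notations

We use the model of Kumar et al., rescaled so that $\sigma=1$ and the budget is $\mu$. Rescaled perturbations are written $u_t$. The environment and the agent together emit a *token* $\tau_t$ and then receive an *offset* $\eta_t\sim\mathcal N(u_t,I)$. The law of each token is an arbitrary measurable function of the earlier tokens and offsets.

A *live* history is a tuple $x=(\tau_1,\eta_1,\dots,\tau_t)$ with $t\le T$. The offset $\eta_T$ leads to a *terminal* history, which includes the score $h$. An *instance* consists of these transition laws. A *simulator call* either samples $\tau_1$, or takes a previously observed live history $x$ and any offset and samples the next history $x'$.

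For a bounded function $W$ on histories, let $P_uW(x)$ be the mean of $W(x')$ when the offset is $\mathcal N(u,I)$. Let $\mathcal VW(x)$ be the variance of $W(x')$ when $u=0$. For functions, $\|\cdot\|$ is the supremum norm.

We use two facts about Gaussian noise. First, the likelihood ratio $\Lambda_u(\eta)=e^{\langle u,\eta\rangle-\|u\|^2/2}$ has second moment $e^{\|u\|^2}$ under $\mathcal N(0,I)$. By Cauchy–Schwarz,

$$|P_uW-P_0W|\le\sqrt{(e^{\|u\|^2}-1)\,\mathcal VW}. \tag{2}$$

Second, suppose two adversaries share their private randomness and satisfy $\sum_t\|u_t-u_t'\|^2\le r^2$ along every history. By the chain rule, the KL divergence between their episodes is at most $r^2/2$. Pinsker's inequality gives

$$|\mathbb E\,h(Y)-\mathbb E\,h(Y')|\le r/2. \tag{3}$$

Fix $\xi\in(0,1/4]$. We assume $\mu\ge\xi$, since otherwise (1) with $p=\mathbb E\,h(X)$ is already within $\xi$ of $v$. Set

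$$\theta=\frac{\xi}{20\mu},\qquad m=\Big\lceil\theta^{-2}\ln\frac{20}{\xi}\Big\rceil,\qquad \rho=\frac{\mu^2}{m},$$

$$s=\frac1{360},\qquad L=2\ln\frac{6(20m/\xi)^2}{s},\qquad \lambda=\frac{\xi}{20mL}.$$

None of these depends on $T$ or $d$. They satisfy

$$\theta\le\tfrac1{20},\qquad \rho\le\tfrac1{25000},\qquad L\ge2,\qquad 6e^{-L/2}=s(\lambda L)^2. \tag{4}$$

## 4 Instance-Tight Robustness

### 4.1 From a Budget to Credits

Let $U$ be the set of points of norm at most $\mu$ in the grid $\frac{\xi}{20\sqrt{Td}}\mathbb Z^d$. For $u\in U$, put

$$n(u)=\|u\|^2/\rho,\qquad \kappa(u)=\min\{1,n(u)\}.$$

A *credit adversary* starts with $m$ credits. At *level* $j$, meaning with $j$ credits left, it may play any $u$ in $U_j=\{u\in U:n(u)\le j\}$. It is then charged $N\in\{\lfloor n(u)\rfloor,\lceil n(u)\rceil\}$ credits, where $N$ has mean $n(u)$ and is drawn with fresh randomness. Thus $\kappa(u)$ is the probability of leaving the current level.

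**Lemma 1 (Reduction to Credit Adversaries).** *Every admissible adversary can be converted into a credit adversary, and every credit adversary into an admissible one. Each conversion changes $\mathbb E\,h$ by at most $\xi/10$.*

The reason is that the total charge concentrates around the total energy divided by $\rho$. All proofs are in the appendix.

### 4.2 Stability Under Random Prices

For a weight $w\in[0,1]$, define the *priced game* as follows. At each live state $(x,j)$, the credit adversary sees a fresh $Z\sim\mathrm{Exp}(1)$, picks $u\in U_j$, and pays

$$c(u,Z)=\lambda\max\{L\,n(u),\ 2L\,n(u)-\kappa(u)Z\}.$$

At the end it pays $wh$. The random discount breaks near-ties between spending and waiting. The floor $\lambda Ln(u)$ limits what the adversary can gain by waiting through a long episode for a large discount. Since $\mathbb E\sum_tn(u_t)=\mathbb E\sum_t N_t\le m$, the expected sum of prices lies in $[0,\xi/10]$.

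A *strategy* $\psi$ has one *rule* for each level. A rule is a randomized map from $(x,Z)$ to $U_j$. Let $V^\psi_j(x)$ be the expected remaining payment, and let
$$Q^\psi_j(x,u)=\mathbb E\,V^\psi_{j-N}(x')$$
be the continuation value after playing $u$. By backward induction, the optimal values over all credit adversaries are attained by a strategy and satisfy

$$V_j^*(x)=\mathbb E\min_{u\in U_j}\big[c(u,Z)+Q_j^*(x,u)\big].$$

Playing $0$ is free and the sets $U_j$ are nested. Hence

$$0\le V_j^*\le1,\qquad V_j^*\le P_0V_j^*,\qquad V_j^*\le V_{j-1}^*. \tag{5}$$

Write $\mathrm{err}_j(\psi)=\|V_j^\psi-V_j^*\|$.

Now fix $w$ and a level $j\ge1$. With $u$ denoting the random choice of $\psi$ at $(x,j)$, define

$$k^\psi(x)=\mathbb E\,\kappa(u),\qquad g^\psi(x)=\mathbb E\big[c(u,Z)+Q_j^*(x,u)\big]-V_j^*(x).$$

These are the rate at which $\psi$ leaves the level and its one-step loss.

**Lemma 2 (Stability of the Spending Rate).** *There is a function $k^\circ$ from live histories to $[0,1]$ such that every strategy $\psi$ satisfies*

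$$|k^\psi-k^\circ|\le\frac{4g^\psi}{\lambda s}+2s\big(k^\psi+\mathcal VV_j^*\big).$$

Each term on the right has an expected sum over the level that is bounded independently of $T$. To use this, define

$$K^\psi W(x)=\mathbb E\big[(1-\kappa(u))P_uW(x)\big],\qquad A^\psi G=\sum_{r=0}^{T-1}(K^\psi)^rG.$$

Functions on live histories are extended by zero to terminal ones. So $A^\psi G(x)$ is the expected sum of $G$ over the live histories visited at level $j$, starting from $(x,j)$. Define $A^\circ$ in the same way from $K^\circ=(1-k^\circ)P_0$. It describes a clean episode stopped at rate $k^\circ$.

**Lemma 3 (Near-Optimal Adversaries Agree).** *If $\mathrm{err}_j(\psi)\le\lambda s^2$, then every bounded $G\ge0$ satisfies*

$$\|A^\psi G-A^\circ G\|\le\tfrac1{10}\|A^\circ G\|.$$

Keep the rules below level $j$ fixed. Let $\tilde\psi$ use the best level-$j$ rule given those rules, and put $\Delta(\psi)=\|V_j^\psi-V_j^{\tilde\psi}\|$. Call $\psi'$ a *$\zeta$-greedy update* of $\psi$ if it differs from $\psi$ only at level $j$, where its choice $u'$ satisfies, for every $x$,

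$$\mathbb E\big[c(u',Z)+Q_j^\psi(x,u')\big]\le\mathbb E\min_{u\in U_j}\big[c(u,Z)+Q_j^\psi(x,u)\big]+\zeta .$$

**Lemma 4 (Horizon-Free Contraction).** *Every $\zeta$-greedy update satisfies $V_j^{\psi'}\le V_j^\psi+T\zeta$. If $\mathrm{err}_j(\psi)+T\zeta\le\lambda s^2$, then also*

$$\Delta(\psi')\le\tfrac14\Delta(\psi)+2T\zeta.$$

### 4.3 The Certification Procedure

Lemma 4 needs a good starting point. We obtain one by raising $w$ slowly from $0$, where doing nothing is optimal. Put

$$S=\lceil4/(\lambda s^2)\rceil,\qquad R=\lceil\log_4(6m)\rceil,\qquad \zeta=1/(6TmS).$$

1. Let $\psi^0$ always play $0$.
2. For $i=1,\dots,S$, define $\psi^i$ in the game with $w=i/S$, treating the levels $j=1,\dots,m$ in order. At level $j$, start from the level-$j$ rule of $\psi^{i-1}$ together with the lower rules of $\psi^i$, and apply $R$ successive $\zeta$-greedy updates.
3. Run $\psi^S$ for $\lceil50\,\xi^{-2}\ln(2/\alpha)\rceil$ episodes, and let $\hat J$ be the mean score.
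4. Output $C=\max\{\Phi(\Phi^{-1}(p)-\mu),\ \hat J-0.4\,\xi\}$.

The rules are never tabulated. Each is a subroutine that chooses its perturbation, when called at a history, by simulating earlier rules from that history.

**Theorem 1 (Instance-Tight Robustness Guarantee).** *Let $0<\xi\le\min\{1/4,\mu\}$ and $0<\alpha\le1/2$. Let $p$ be any known lower bound on $\mathbb E\,h(X)$, possibly $0$. For every instance, with probability at least $1-\alpha$, every admissible adversary satisfies*

$$\mathbb E\,h(Y)\ \ge\ C\ \ge\ \max\big\{\Phi(\Phi^{-1}(p)-B/\sigma),\ v-\xi\big\}.$$

*The procedure makes at most $(Td\,e^{\mu^2}/\xi)^{D}\ln(2/\alpha)$ simulator calls, where*

$$D=O\Big(\frac{\mu^2}{\xi^3}\,\log\frac1\xi\,\log^2\frac{1+\mu}{\xi}\Big).$$

*It also defines an admissible adversary with $\mathbb E\,h(Y)\le v+\xi$ that makes at most this many calls per episode.*

The theorem remains true if each $u_t$ must also lie in a given set that is closed under shrinking coordinates toward zero, such as a per-step $\ell_2$ or $\ell_\infty$ ball. One intersects $U$ with that set, and both conversions in Lemma 1 respect it.

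Other noise distributions and budgets can be handled with a small slack in the budget.

**Corollary 1 (General Smoothing).** *Let $U$ be any finite set containing $0$, and suppose that playing $u$ gives the offset a known law $\nu_u\ll\nu_0$. Let $\mathrm{cost}(0)=0$ and $\mathrm{cost}(u)\ge\ln\mathbb E_{\nu_0}(d\nu_u/d\nu_0)^2$. Let $v(b)$ be the worst-case value when $\sum_t\mathrm{cost}(u_t)\le b$ in every episode. Then one can compute a number $C$ such that, with probability at least $1-\alpha$,*

$$v\big((1+4\theta)\mu^2\big)-\xi\ \le\ C\ \le\ v\big((1-\theta)^2\mu^2\big).$$

*The number of calls is as in Theorem 1, with $d$ replaced by $1+\ln|U|$.*

For example, this covers unit Laplace noise with $\mathrm{cost}(u)=\|u\|_1$, because the likelihood ratio is at most $e^{\|u\|_1}$.

### 4.4 Limits of Certification

For fixed $\xi$ and large $\mu$, the exponent in Theorem 1 is $O(\mu^2\log^2\mu)$. This is optimal up to logarithmic factors.

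**Theorem 2 (Optimality of the Exponent).** *Let $d=1$, and let $\ell\ge1$ be an integer with $72\,\ell\ln(30\ell)\le\mu^2$. Suppose that $H=\lfloor(T-1)/\ell\rfloor\ge72\ln(30\ell)$. If a procedure makes at most $\mathcal Q$ calls and, on every instance, outputs $C\in[v-1/4,v]$ with probability at least $0.9$, then*

$$\mathcal Q\,(\log_2\mathcal Q)^\ell\ge\Big(\frac{\sqrt H}{60\,\ell}\Big)^{\ell}.$$

*In particular, for fixed large $\mu$ and $T\to\infty$, it needs $T^{\Omega(\mu^2/\log\mu)}$ calls.*

Theorem 1 uses one resource that (1) does not, namely restarts. These cannot be dropped.

**Proposition 1 (Restarts Are Necessary).** *Suppose a procedure runs at most $\mathcal Q$ episodes, with offsets of its choice but without restarts. Suppose also that on every instance its output is at most $v$ with probability at least $1-\alpha$. Then there is an instance with $p=v=1/2$ on which its output exceeds $\Phi(-\mu)$, the value given by (1), with probability at most $2\alpha$.*

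## 5 Conclusion

With a restartable simulator, the worst-case reward of a smoothed agent under an adaptive attack can be certified to any fixed accuracy. For a fixed budget, the cost is polynomial in the horizon and the dimension. Its exponent is governed by $B^2/\sigma^2$, up to logarithmic factors. We have not determined the optimal dependence on the accuracy or the dimension. It also remains open which structural assumptions on an environment make instance-tight certificates practical.

## Appendix A. Proof of Lemma 1

Write $n_t=n(u_t)$. Given the past and $u_t$, the variable $N_t-n_t$ is a centered Bernoulli variable with parameter at most $n_t$. So for $|r|\le1$ its conditional moment generating function at $r$ is at most
$$\exp\big(n_t(e^r-1-r)\big)\le e^{r^2n_t}.$$
It follows that

$$\mathbb E\exp\Big(r\sum_t(N_t-n_t)-r^2\sum_tn_t\Big)\le1. \tag{6}$$

*From admissible to credit.* Multiply each perturbation by $1-\theta$ and round its coordinates toward zero onto the grid. Along every history, the sequence moves by at most $\theta\mu+\xi/20=\xi/10$ in $\ell_2$. By (3), this changes $\mathbb E\,h$ by at most $\xi/20$.

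Now $\sum_t n_t\le(1-\theta)^2m$. Draw the charges without enforcing the credit limit. By (6) with $r=\theta$,

$$\mathbb P\Big[\sum_tN_t\ge m\Big]\le\exp\big(-\theta m+\theta(1+\theta)(1-\theta)^2m\big)\le e^{-\theta^2m}\le\xi/20.$$

If some $n_t$ exceeds the remaining number of credits, which is an integer, then $\sum_tN_t\ge m$. Switching permanently to $0$ at the first such round therefore changes $\mathbb E\,h$ by at most another $\xi/20$. The result is a credit adversary.

*From credit to admissible.* Treat the charges as private randomness. Since $\sum_t N_t\le m$, inequality (6) with $r=-\theta$ gives

$$\mathbb P\Big[\sum_tn_t>(1+4\theta)m\Big]\le\exp\big(\theta m-\theta(1-\theta)(1+4\theta)m\big)\le e^{-\theta^2m}\le\xi/20.$$

Switch permanently to $0$ just before $\sum_t n_t$ would exceed $(1+4\theta)m$. This changes $\mathbb E\,h$ by at most $\xi/20$, and the total norm is now at most $(1+2\theta)\mu$.

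Dividing every perturbation by $1+2\theta$ makes the adversary admissible and moves the sequence by at most $2\theta\mu$. By (3), this changes $\mathbb E\,h$ by at most $\theta\mu=\xi/20$. ∎

## Appendix B. Proof of Lemma 2

Fix $x$. Abbreviate $Q(u)=Q_j^*(x,u)$, $k=k^\psi(x)$, $g=g^\psi(x)$ and $\mathcal V=\mathcal VV_j^*(x)$. For real $z$, let

$$f(z)=\min_{u\in U_j}[c(u,z)+Q(u)].$$

This function is non-increasing and $\lambda$-Lipschitz. Put $\varphi=-f'$, and define
$$k^\circ=\mathbb E\,\varphi(Z)/\lambda\in[0,1].$$
This does not depend on $\psi$.

*Shifting the discount.* Since $\varphi\ge0$ and $Z$ is exponential, for $y\ge0$ we have
$$\mathbb E\,\varphi(Z+y)\le e^y\lambda k^\circ,\qquad \mathbb E\,\varphi(Z-y)\ge e^{-y}\lambda k^\circ.$$
Integrating over $y\in[0,s]$ gives, for both $r=s$ and $r=-s$,

$$\mathbb E[f(Z)-f(Z+r)]\le(e^r-1)\lambda k^\circ\le(r+s^2)\lambda k^\circ. \tag{7}$$

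Let $u$ be the choice of $\psi$, and write $n=n(u)$ and $\kappa=\kappa(u)$. Define

$$\Gamma=c(u,Z)+Q(u)-f(Z),\qquad \beta=\kappa\,\mathbf 1\{\kappa(Z+1)>Ln\}.$$

Then $\Gamma\ge0$ and $\mathbb E\,\Gamma=g$. For $r=\pm s$,

$$c(u,Z+r)\le c(u,Z)-\lambda r\kappa+\lambda s\beta.$$

For $r=-s$, this holds because $c(u,\cdot)$ is $\lambda\kappa$-Lipschitz. For $r=s$ there are two cases. If the indicator in $\beta$ is $0$, then $c(u,\cdot)$ has slope $-\lambda\kappa$ on $[Z,Z+1]$. If it is $1$, the inequality only says that $c(u,\cdot)$ is non-increasing.

Consequently
$$f(Z+r)\le f(Z)+\Gamma-\lambda r\kappa+\lambda s\beta.$$
Take expectations and apply (7) with both signs to get

$$|k-k^\circ|\le\frac g{\lambda s}+\mathbb E\beta+sk^\circ. \tag{8}$$

*The effect of the floor.* Suppose first that $Q(0)-Q(u)\le\lambda Ln/2$. Since $f(Z)\le Q(0)$ and $c(u,Z)\ge\lambda Ln$, we have $\Gamma\ge\lambda Ln/2\ge\lambda\beta$.

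Suppose instead that $Q(0)-Q(u)>\lambda Ln/2$ and $\beta>0$. Then $Z+1>Ln/\kappa=L\max\{1,n\}$. Hence $Z>L-1$ and $\|u\|^2=\rho n\le(Z+1)/2$. By (5), $Q(u)\ge P_uV_j^*$, while $Q(0)=P_0V_j^*$. So (2) and the inequality $e^y-1\le ye^y$ give

$$(\lambda Ln/2)^2\le\rho n\,e^{(Z+1)/2}\,\mathcal V.$$

As $4\rho\le1$, it follows that $\beta\le n\le e^{(Z+1)/2}\mathcal V/(\lambda L)^2$.

In all cases, therefore,

$$\beta\le\frac\Gamma\lambda+\frac{\mathcal V}{(\lambda L)^2}\,e^{(Z+1)/2}\,\mathbf 1\{Z>L-1\}.$$

We have $\mathbb E[e^{(Z+1)/2}\mathbf 1\{Z>L-1\}]=2e^{1-L/2}\le6e^{-L/2}$. By (4), $\mathbb E\beta\le g/\lambda+s\mathcal V$.

Insert this and $k^\circ\le k+|k-k^\circ|$ into (8):

$$(1-s)\,|k-k^\circ|\le\frac{2g}{\lambda s}+s(k+\mathcal V).$$

The lemma follows because $s\le1/2$. ∎

## Appendix C. Proof of Lemma 3

Write $k,K,A$ for $k^\psi,K^\psi,A^\psi$. We use three elementary facts.

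- **(a)** $Ak\le1$, because level $j$ is left at most once.
- **(b)** If $W$ takes values in $[0,1]$, then $A(KW-W)\le1$ by telescoping. Here $KW-W$ is regarded as a function on live histories.
- **(c)** If $F$ vanishes on terminal histories and $F\ge G+KF$ on live ones, then $F\ge AG$ by iteration. The same holds with $\le$ or $=$ in place of $\ge$.

*A variance bound.* Suppose $W$ takes values in $[0,1]$ and $P_0W\ge W-b$ for some function $b\ge0$. We claim that

$$A\,\mathcal VW\le6+4Ab. \tag{9}$$

First,
$$P_0(W^2)=\mathcal VW+(P_0W)^2\ge\mathcal VW+W^2-2b.$$
Squaring is 2-Lipschitz on $[0,1]$, so $\mathcal V(W^2)\le4\mathcal VW$. If $\kappa=\kappa(u)<1$, then $\|u\|^2=\rho\kappa$ and $e^{\|u\|^2}-1\le2\rho\kappa$. In that case (2) gives

$$|P_u(W^2)-P_0(W^2)|\le\sqrt{8\rho\kappa\,\mathcal VW}\le\tfrac12\mathcal VW+4\rho\kappa.$$

Since $W^2+\frac12\mathcal VW\le9/8$, we obtain

$$(1-\kappa)P_u(W^2)\ge W^2+\tfrac12\mathcal VW-2b-2\kappa.$$

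This also holds when $\kappa=1$, since the right side is then negative. Averaging over $u$ gives $\frac12\mathcal VW\le K(W^2)-W^2+2b+2k$. Applying $A$ and using (a) and (b) proves (9).

*The total difference in rates.* Since $V^\psi\ge V^*$ at all lower levels,
$$V_j^\psi-V_j^*\ge g^\psi+K(V_j^\psi-V_j^*).$$
By (c), $Ag^\psi\le\mathrm{err}_j(\psi)\le\lambda s^2$. By (5) and (9), $A\,\mathcal VV_j^*\le6$. Lemma 2 now gives

$$A|k-k^\circ|\le4s+2s(1+6)=\tfrac1{20}. \tag{10}$$

In particular, $Ak^\circ\le2$.

*The comparison.* Let $F=A^\circ G$. If $F=0$, then $G=0$ and there is nothing to prove. Otherwise, scale so that $\|F\|=1$.

From $F=G+(1-k^\circ)P_0F$ we get $P_0F\le F+k^\circ$. Applying (9) to $W=1-F$ with $b=k^\circ$ gives $A\,\mathcal VF\le14$.

Next, $F=G+(K^\circ-K)F+KF$. By (c),
$$F-AG=A(K^\circ-K)F.$$
Moreover,

$$|(K^\circ-K)F|\le|k-k^\circ|\,P_0F+\mathbb E\big[(1-\kappa(u))\,|P_uF-P_0F|\big]\le|k-k^\circ|+\sqrt{2\rho k\,\mathcal VF}.$$

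The last step uses (2) for $\kappa(u)<1$ and Jensen's inequality. By (10), (a) and Cauchy–Schwarz,

$$|F-AG|\le\tfrac1{20}+\sqrt{2\rho\cdot Ak\cdot A\mathcal VF}\le\tfrac1{20}+\sqrt{28\rho}\le\tfrac1{10}.$$

∎

## Appendix D. Proof of Lemma 4

Write $V,V',\tilde V$ for the level-$j$ values of $\psi,\psi',\tilde\psi$. Define

$$G(x)=V(x)-\mathbb E\min_{u\in U_j}\big[c(u,Z)+Q_j^\psi(x,u)\big]\ge0.$$

The three strategies have the same values at lower levels and at terminal histories. Comparing the minimum with the choice of $\tilde\psi$, and using the definition of $\psi'$, gives

$$V-\tilde V\le G+K^{\tilde\psi}(V-\tilde V),\qquad V-V'\ge G-\zeta+K^{\psi'}(V-V').$$

By fact (c) of Appendix C,

$$V-\tilde V\le A^{\tilde\psi}G,\qquad V-V'\ge A^{\psi'}G-T\zeta. \tag{11}$$

The second inequality proves $V'\le V+T\zeta$.

Under the additional hypothesis, both $\psi'$ and $\tilde\psi$ have error at most $\lambda s^2$, so Lemma 3 applies to both. Let $M=\|A^\circ G\|$. Since $V'\ge\tilde V$, Lemma 3 and (11) give

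$$0.9\,M\le\|A^{\psi'}G\|\le\Delta(\psi)+T\zeta.$$

Subtracting the two inequalities in (11), we get

$$0\le V'-\tilde V\le A^{\tilde\psi}G-A^{\psi'}G+T\zeta\le0.2\,M+T\zeta\le\tfrac14\Delta(\psi)+2T\zeta.$$

∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

*Accuracy of the strategies.* We show by induction on $i$, and then on $j$, that in the game with $w=i/S$,

$$\mathrm{err}_j(\psi^i)\le\frac{j}{mS}. \tag{12}$$

This is clear for $i=0$, and for $j=0$, where the only move is $0$. Let $i,j\ge1$.

Raising $w$ by $1/S$ raises the value of any strategy by at most $1/S$ and does not lower $V^*$. So $\psi^{i-1}$ has level-$j$ error at most $2/S$ in the new game.

Now replace its lower rules by those of $\psi^i$. This affects only the continuation value on leaving level $j$. That value was at least $V^*$, and by induction it is now at most $V^*+(j-1)/(mS)$. Hence the updates at level $j$ start from error at most $3/S$.

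By the first part of Lemma 4, the $R$ updates add at most $RT\zeta\le1/S$ to this error. Since $4/S\le\lambda s^2$, the second part applies to every update. Afterwards,

$$\Delta\le4^{-R}\cdot\frac3S+\frac83T\zeta\le\frac1{mS}.$$

Finally, using the optimal level-$j$ rule together with the lower rules of $\psi^i$ shows that $V_j^{\tilde\psi}\le V_j^*+(j-1)/(mS)$. This proves (12).

*The certificate and the attack.* Let $J$ be the expected score under $\psi^S$. Prices are non-negative, so (12) gives
$$J\le\mathbb E\,V_m^*(\tau_1)+1/S.$$
Expected prices total at most $\xi/10$, so Lemma 1 gives $\mathbb E\,V_m^*(\tau_1)\le v+0.2\,\xi$. As $1/S\le\xi/10$, we have $J\le v+0.3\,\xi$.

The second conversion in Lemma 1 turns $\psi^S$ into an admissible adversary with expected score at most $J+0.1\,\xi\le v+0.4\,\xi$. This is the claimed attack. It also shows that $J\ge v-0.1\,\xi$.

By Hoeffding's inequality, $|\hat J-J|\le0.1\,\xi$ with probability at least $1-\alpha$. On this event,

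$$v-0.6\,\xi\le\hat J-0.4\,\xi\le v.$$

Together with (1), this proves the bounds on $C$.

*Implementing a greedy update.* At $(x,j)$, draw $\eta\sim\mathcal N(0,I)$ and call the simulator to obtain $x'$. For each $j'\le j$, run $\psi$ from $(x',j')$ and record its total payment $\Pi_{j'}\in[0,2T]$. For every $u\in U_j$, the quantity

$$\Lambda_u(\eta)\sum_{j'\le j}\mathbb P[j-N=j'\mid u]\;\Pi_{j'}$$

has mean $Q_j^\psi(x,u)$ and second moment at most $4T^2e^{\mu^2}$.

Take
$$n_0=O\big(T^2e^{\mu^2}\zeta^{-2}\ln(|U|/\zeta)\big)$$
independent repetitions, shared by all $u$. The median-of-means estimator and a union bound give all the values $Q_j^\psi(x,u)$ to within $\zeta/4$, except with probability $\zeta/4$.

The new rule minimizes $c(u,Z)$ plus the estimate. It loses at most $\zeta/2$ when all the estimates are accurate. Otherwise it loses at most $2$, because $0\le c+Q_j^\psi\le2$. So it is $\zeta$-greedy at every $x$. Every execution uses fresh samples, so it is a rule in the sense of Section 4.2.

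*Counting calls.* Give rank $R(i+j)+r$ to the rule produced by the $r$-th update at stage $i$ and level $j$. It executes only the zero rule and rules of smaller rank.

One execution makes at most $n_1=n_0(m+2)T$ direct simulator calls and at most $n_1$ executions of other rules. So each execution costs at most $(2n_1)^{R(S+m+1)}$ calls in total.

We have $|U|\le(1+40\mu\sqrt{Td}/\xi)^d$, and hence $n_1=(Td\,e^{\mu^2}/\xi)^{O(1)}$. Also,

$$m=O\big(\mu^2\xi^{-2}\log(1/\xi)\big),\qquad S=O(mL/\xi),\qquad L,R=O\big(\log((1+\mu)/\xi)\big).$$

Each of the final episodes executes $T$ rules. This gives the stated value of $D$. ∎

*Proof of Corollary 1.* Replace $\|u\|^2$ by $\mathrm{cost}(u)$ and $\Lambda_u$ by $d\nu_u/d\nu_0$. Moves of cost zero have $\nu_u=\nu_0$ and may be identified with $0$. Lemmas 2–4 and the greedy update use the noise only through the bound $\mathbb E_{\nu_0}\Lambda_u^2\le e^{\mathrm{cost}(u)}$ and its consequence (2). They therefore hold unchanged.

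In Appendix A, omit the scaling and the rounding. The two tail bounds there, together with (12), give

$$v\big((1+4\theta)\mu^2\big)-0.05\,\xi\le J\le v\big((1-\theta)^2\mu^2\big)+0.25\,\xi.$$

Take $C=\hat J-0.4\,\xi$. ∎

## Appendix F. Proof of Theorem 2

*The instances.* Put $q=1/(30\ell)$ and $a=\sqrt{2\ln(1/q)}$. The hypotheses say that $36a^2\ell\le\mu^2$ and $H\ge36a^2$.

The true observation is always $0$, and the agent's action is $b_t=\operatorname{sign}(\eta_t)$, with $\operatorname{sign}(0)=1$. The first $\ell H$ rounds form $\ell$ blocks of length $H$. After each of these rounds, the next token reveals a fresh fair sign $\omega_t$. After each block, it also reveals a fresh uniform index in $\{1,\dots,M\}$. Later offsets are ignored.

An episode thus follows a path in a tree. Each block consists of $H$ moves $(b_t,\omega_t)$ followed by one index. Call the root and the vertices reached after an index *junctions*. The leaves are the junctions after block $\ell$. Each junction has a hidden type, $0$ or $1$, and the score is $h=1-(\text{type of the leaf})$.

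Every vertex $y$ from which a move is made has a hidden, independent fair sign $\chi(y)$. The *sum* along a path through a block is

$$\Sigma=\begin{cases}\sum_t\chi(y_t)\,b_t&\text{if the block starts at a junction of type }1,\\[2pt] \sum_t\chi(y_t)\,\omega_t&\text{if it starts at a junction of type }0.\end{cases}$$

Each of the $M$ junctions that follow the path independently receives type $1$ with probability $F(\Sigma)$. Here $F$ equals $q$ below $a\sqrt H$, equals $1-q$ above $2a\sqrt H$, and is linear in between.

The signs $\chi$ and the types are drawn once and then form part of the instance. Let $\mathcal D_0$ and $\mathcal D_1$ be the resulting laws of the instance for the two types of the root.

Call an instance *typical* if, after every path through a block, the fraction of type-1 junctions is within $q$ of $F(\Sigma)$. The number of such paths is polynomial in $M$, and each fails this condition with probability at most $2e^{-2Mq^2}$. We take $M$ so large that an instance is typical with probability at least $0.99$.

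*The values are far apart.* Fix a typical instance.

In a block of type 0, $\Sigma$ is a sum of $H$ independent fair signs under any attack. By Hoeffding's inequality, it exceeds $a\sqrt H$ with probability at most $e^{-a^2/2}=q$. So the next junction has type 1 with probability at most $3q$. If the root has type 0, then $v\ge1-3q\ell=0.9$.

If the root has type 1, play $u_t=6a\,\chi(y_t)/\sqrt H$ in the first $\ell H$ rounds. This attack is admissible. In a block of type 1, the terms $\chi(y_t)b_t$ are independent signs with mean
$$2\Phi(6a/\sqrt H)-1\ge3a/\sqrt H.$$
So $\Sigma<2a\sqrt H$ with probability at most $q$, and the next junction has type 0 with probability at most $3q$. Therefore $v\le0.1$.

*The two laws are hard to distinguish.* The tokens do not depend on the instance, so the procedure learns only the types of at most $\mathcal Q$ leaves. Fix any set of at most $\mathcal Q$ marked leaves and any assignment of types to them.

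For a junction $y$, let $p_y(i)$ be the probability of the assigned types at or below $y$, given that $y$ has type $i$. Put

$$r_y=\frac{|p_y(1)-p_y(0)|}{p_y(1)+p_y(0)}.$$

At a marked leaf, $r_y=1$. At a junction that is not a leaf,

$$p_y(i)=\mathbb E\prod_{z}\Big[F(\Sigma_z^i)\,p_z(1)+\big(1-F(\Sigma_z^i)\big)\,p_z(0)\Big].$$

The product runs over the next junctions $z$ that lead to marked leaves. The variable $\Sigma_z^i$ is the sum along the path to $z$ when $y$ has type $i$, and the expectation is over the signs $\chi$ in this block.

Since $q\le F\le1-q$ and $F$ is $H^{-1/2}$-Lipschitz, the logarithm of the factor for $z$ is Lipschitz in $\Sigma_z^i$ with constant $r_z/(q\sqrt H)$.

At each vertex, choose a *heavy* move $(b^*,\omega^*)$ that leads to the most marked leaves. Any other move at least halves their number. So the path to $z$ contains at most $\log_2\mathcal Q$ moves that are not heavy.

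Couple the signs under the two types by setting $\chi^0=\chi^1b^*\omega^*$ at each vertex. Both families consist of independent fair signs, and the two summands agree on every heavy move. Hence $|\Sigma_z^1-\Sigma_z^0|\le2\log_2\mathcal Q$ for all $z$. It follows that

$$r_y\le\Big|\ln\frac{p_y(1)}{p_y(0)}\Big|\le\gamma\sum_zr_z,\qquad \gamma=\frac{60\,\ell\log_2\mathcal Q}{\sqrt H}.$$

Iterating over the $\ell$ blocks bounds the absolute log-ratio at the root by $\mathcal Q\gamma^\ell$.

Now fix the randomness of the procedure and of the tokens. Each possible transcript then occurs exactly when a particular set of leaves has particular types. So the probabilities of any event under $\mathcal D_0$ and $\mathcal D_1$ differ by a factor of at most $\exp(\mathcal Q\gamma^\ell)$.

The event $C\ge0.65$ has probability at least $0.89$ under $\mathcal D_0$ and at most $0.11$ under $\mathcal D_1$. Since $0.89/0.11>e$, we get $\mathcal Q\gamma^\ell\ge1$, which is the claimed inequality. The last assertion follows by taking $\ell=\Theta(\mu^2/\log\mu)$. ∎

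## Appendix G. Proof of Proposition 1

Let $T=d=1$, and let $\tau_1$ be uniform on $\{1,\dots,M\}$ with $M\ge\mathcal Q^2/\alpha$. In the instance $I_0$, the score is an independent fair coin, so $p=v=1/2$.

For $\chi\in\{\pm1\}^M$, let the instance $I_\chi$ have score
$$h=\mathbf 1\{\operatorname{sign}(\eta_1)=\chi(\tau_1)\}.$$
The attack $u_1=-\mu\chi(\tau_1)$ shows that $v\le\Phi(-\mu)$ on $I_\chi$. So on each $I_\chi$ the output exceeds $\Phi(-\mu)$ with probability at most $\alpha$.

Draw $\chi$ uniformly. As long as no first token repeats, the observed scores are independent fair coins, whatever offsets the procedure chooses. A repeat has probability at most $\mathcal Q^2/M\le\alpha$. The runs on $I_0$ and on $I_\chi$ can therefore be coupled to agree except with probability $\alpha$. Hence on $I_0$ the output exceeds $\Phi(-\mu)$ with probability at most $2\alpha$. ∎
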